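\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{fact}{Fact}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\X}{\mathbb{X}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\Gen}{\mathbb{G}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Nk}{\mathcal{N}_\kappa}
\newcommand{\Nv}{\mathcal{N}_\varkappa}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\rH}{\mathring{H}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
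\newcommand{\ii}{\mathrm{i}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\jb}[1]{\langle #1\rangle}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\ran}{ran}

\title{\bf Least Kernel Smoothness for Koopman--Nemytskii Operators of Analytic Systems and Its Relation to Stability under Switching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Koopman--Nemytskii operator sends the tensor product of a state feature and a policy feature to the feature of the next state. We ask how rough the state kernel can be if this operator is to be bounded. The question is answered for real analytic, generically accessible families of closed loops on a compact connected domain, with a common equilibrium at the origin, nonsingular state Jacobians, and a Sobolev policy kernel of order $r$. Boundedness forces the local Sobolev order of the state kernel to increase along generic orbits. A state kernel that makes the operator bounded and has locally bounded order away from the origin exists if and only if the family is asymptotically stable under arbitrary switching of policies. Under exponential stability, the least possible upper limit of the order divided by $\log(1/|x|)$, as $x\to0$, is exactly $r\theta/\log(1/\rho)$. Here $\rho$ is the joint spectral radius of the linearized closed loops, and $\theta$ is an actuation density that is shown to be rational. For families with a known Euclidean decay rate, one kernel of logarithmically growing order makes the operator compact, and kernel EDMD converges in operator norm.
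\end{abstract}

\section{Introduction}
Operator models replace a nonlinear state equation by a linear relation between features. For a system $x_{t+1}=f(x_t,a_t)$ and a parameterized class of feedback laws $a=u(x|v)$, write the closed loops as
\begin{equation}\label{eq:system}
x_{t+1}=F(x_t,v):=f(x_t,u(x_t|v)),\qquad x_t\in\X\subset\R^d,\quad v\in\V\subset\R^p .
\end{equation}
Tang \cite{tang} proposed to represent the whole family by one \emph{Koopman--Nemytskii operator}
\begin{equation}\label{eq:KN}
T:\Nk\otimes\Nv\to\Nk,\qquad \phi_x\otimes\varphi_v\mapsto\phi_{F(x,v)} .
\end{equation}
Here $\Nk$ and $\Nv$ are the reproducing kernel Hilbert spaces (RKHSs) of a state kernel $\kappa$ and a policy kernel $\varkappa$, with canonical features $\phi$ and $\varphi$. It is essential that the same space $\Nk$ appears on both sides, because multi-step prediction and policy evaluation feed the output of $T$ back into $T$. We call $\kappa$ \emph{admissible} if \eqref{eq:KN} defines a bounded operator.

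For an autonomous system, kernels of finite smoothness are the usual way to obtain such invariance \cite{kohne,tangye}, and they are also the choice made in \cite{tang}. This paper studies the following question: \emph{what is the least smoothness that an admissible kernel can have near a given state?}

\subsection{Motivation: Derivatives accumulate along orbits}
Consider $x_{t+1}=vx_t$ with $\X=[-1,1]$, $\V=[1/4,1/2]$ and $\Nv\simeq H^r(\V)$. Suppose that $\kappa$ is admissible and $\Nk\subset H^s(\X)$, with integers $r$ and $s$. The adjoint of $T$ sends $g$ to $g(vx)$, which must then have a square-integrable \emph{mixed} derivative
\[
\partial_x^s\partial_v^r\,g(vx)=x^rv^sg^{(s+r)}(vx)+\text{lower-order terms}.
\]
This suggests that every $g\in\Nk$ has $s+r$ derivatives on $0<|x|<1/2$. Using this information in the same argument gives $s+2r$ derivatives on $0<|x|<1/4$, and so on. No constant order is possible. However, a state $x\neq0$ has only finitely long pasts in $\X$, so the accumulation stops at about $s+r\log_2(1/|x|)$.

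The accumulation stops because all the policies drive the state to a common equilibrium. A common equilibrium is the feature that distinguishes the policy--state model of \cite{tang} from models indexed by input values. We show that the example reflects a general law.

\subsection{Contributions of this work}
We assume that $F$ is real analytic, $F(0,v)=0$, $\det\D_xF\ne0$, $\X$ and $\V$ are compact connected Lipschitz domains with $\X$ invariant, and $\Nv\simeq H^r(\V)$. The state kernel is an arbitrary continuous one. Its \emph{local order} $\sigma_\kappa(x)$ is the Sobolev regularity shared by all members of $\Nk$ near $x$. The \emph{depth} $N(x)$ is the length of the longest orbit in $\X$, under switching policies, that ends at $x$.
\begin{enumerate}
\item We define the \emph{actuation density} $\theta$, the least long-run fraction of policy decisions to which a direction at the final state is sensitive along a generic orbit. It is attained by a periodic pattern, hence is rational, and the pattern comes from a foliation of an open dense set of states (Propositions \ref{prop:density} and \ref{prop:integral}). It is positive exactly for generically accessible families. It equals $1$ if the linearization is controllable and the policy class can vary the whole linear gain.
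\item Every admissible kernel gains $r\theta$ derivatives per step, asymptotically, along generic orbits (Theorem \ref{th:gain}), and we construct admissible kernels that gain no more (Theorem \ref{th:largest}). Thus the least order at a generic state of depth $N$ is $r\theta N+o(N)$.
\item For generically accessible families, an admissible kernel whose order is locally bounded on a punctured neighborhood of the origin exists \emph{if and only if} the origin is asymptotically stable on all of $\X$ under arbitrary switching. No condition on the size or the spectrum of $T$ is involved. If the stability is exponential, then
\begin{equation}\label{eq:law}
\min_{\kappa\text{ admissible}}\ \limsup_{x\to0}\frac{\sigma_\kappa(x)}{\log(1/|x|)}=\frac{r\theta}{\log(1/\rho)},
\end{equation}
where $\rho$ is the joint spectral radius of the matrices $\D_xF(0,v)$. Otherwise the left-hand side is infinite. This is the main result, Theorem \ref{th:main}.
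\item For given $\V$, $r$ and $\lambda<1$, one kernel of logarithmically growing order is admissible for all families on the unit ball with $|F(x,v)|\le\lambda|x|$. With it, kernel extended dynamic mode decomposition (kernel EDMD) converges in operator norm, and its predictions converge uniformly in the horizon (Theorem \ref{th:star} and Corollary \ref{cor:learning}).
\end{enumerate}

\subsection{Related works}
\paragraph{Operator models on tensor products}
The closest works are \cite{tang} and its input--state counterpart by Morris, Ye, and Tang \cite{morris}. Both assert boundedness on a linear--Sobolev space of constant order. These assertions do not hold in general (Remark \ref{rem:constant}), and the present results describe what has to replace them. Lazar \cite{lazar} proves boundedness between $L^2$ spaces, and Bevanda et al.\ \cite{bevanda} approximate the control Koopman operator as a map from an RKHS into $L^2$. No derivatives accumulate in those settings, but point evaluations are not bounded on the target space.

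\paragraph{Invariance of function spaces}
Sobolev and linear--Sobolev spaces are invariant under a single sufficiently smooth nondegenerate map, which in the second case must fix the origin \cite{kohne,tangye}. Colbrook et al.\ \cite{colbrook} give a general account of invariance, including its characterization by an inequality between kernels. For spaces of holomorphic functions, Ishikawa \cite{ishikawa} shows that boundedness of a composition operator restricts the multipliers of periodic points. Here, in contrast, we optimize over all continuous kernels, and stability is detected by the kernel being \emph{rough}.

\paragraph{Origins of the techniques}
That a functional equation can improve the regularity of its solutions is a classical principle \cite{jarai}. Sobolev spaces whose order is monotone along the dynamics are constructed in the theory of transfer operators \cite{faure,dang}; in our problem such monotonicity is a necessity. The space in \S\ref{sec:largest} adapts Rota's renorming \cite{rota}, and weights of the type used in \S\ref{sec:learning} appear in J\'ez\'equel \cite{jezequel}. The invariant-measure argument in Proposition \ref{prop:density} is borrowed from work on the dynamical Mordell--Lang problem \cite{gignac,petsche}. Proposition \ref{prop:integral} is a periodic version of the known link between non-accessibility and integrable distributions \cite{jakubczyk,aranda}.

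\subsection{Organization of the paper and notations}
The setting is fixed in \S\ref{sec:prelim}, and the actuation density is studied in \S\ref{sec:density}. The bounds on the local order and the main theorem are proved in \S\ref{sec:least}, with an example. Learning is treated in \S\ref{sec:learning}, and \S\ref{sec:conclusion} concludes.

\paragraph*{Notations}
We write $|\cdot|$ for the Euclidean norm of a vector or tensor, $\jb{\zeta}=(1+|\zeta|^2)^{1/2}$, and $\X^\circ$ for the interior of $\X$. For sets of time indices, $[i,j]$ is an interval of integers. The relations $\lesssim$ and $\asymp$ hold up to positive constants, and $\simeq$ means equality of spaces with equivalent norms. Function spaces are complexified when needed.

\section{Preliminaries}\label{sec:prelim}
\subsection{RKHS and local order}
All kernels are continuous and positive semidefinite. A tensor product of RKHSs is identified with the RKHS of the product kernel. For $s>d/2$, the Sobolev space $H^s(\X)$ is an RKHS \cite{wendland}. Multiplying its kernel by $x^\top x'$ gives the kernel of the \emph{linear--Sobolev space} \cite{tangye}
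\[
\textstyle\rH^s=\big\{\sum_{j=1}^dx_jg_j:\ g_j\in H^s(\X)\big\}\subset H^s(\X).
\]
It contains every smooth function that vanishes at $0$. We also use that the norm of $G$ in $H^\sigma(\R^d)\otimes H^r(\R^p)^{\otimes n}$ is equivalent to $\|w_\sigma\hat G\|_{L^2}$, where $\hat G$ is the Fourier transform and
\begin{equation}\label{eq:weight}
\textstyle w_\sigma(\zeta)=\jb{\zeta_0}^\sigma\prod_{k=1}^n\jb{\zeta_k}^r,\qquad \zeta=(\zeta_0,\dots,\zeta_n)\in\R^d\times(\R^p)^n .
\end{equation}

\begin{definition}
The \emph{local order} $\sigma_\kappa(x)\in[0,\infty]$ at $x\in\X^\circ$ is the supremum of all $\sigma\ge0$ for which $x$ has an open neighborhood $O$ such that $g|_O\in H^\sigma_{\rm loc}(O)$ for every $g\in\Nk$.
\end{definition}
For such $\sigma$ and $O$, the closed graph theorem gives
\begin{equation}\label{eq:closedgraph}
\|\chi g\|_{H^\sigma(\R^d)}\le C_\chi\|g\|_{\Nk},\qquad\chi\in C_c^\infty(O).
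\end{equation}
The linear--Sobolev kernel has order $s$ at every $x\ne0$. Gaussian kernels, and also the zero kernel, have infinite order everywhere.

\subsection{Policy families and admissible kernels}
The following two assumptions are in force throughout.
\begin{assumption}\label{as:system}
$\X$ and $\V$ are the closures of bounded connected open sets with Lipschitz boundaries, and $0\in\X^\circ$. The map $F$ is real analytic near $\X\times\V$. On $\X\times\V$ it satisfies $F(x,v)\in\X$, $F(0,v)=0$ and $\det\D_xF(x,v)\ne0$.
\end{assumption}
\begin{assumption}\label{as:kernel}
$\Nv\simeq H^r(\V)$ for a real number $r>p/2$.
\end{assumption}
Let $\W_n=\X\times\V^n$. For $z=(x,\bv)=(x,v_1,\dots,v_n)\in\W_n$, let $F^n(z)$ be the state reached from $x$ by applying $v_1,\dots,v_n$ in this order. Since $\D_xF^n$ is invertible, $F^n$ is an open map from $\W_n^\circ$ to $\X^\circ$.

By the reproducing property, $\kappa$ is admissible if and only if $g\mapsto g\circ F$ is bounded from $\Nk$ to $\Nk\otimes\Nv$. This map is then $T^*$. Applying $T^*$ repeatedly to the state factor gives
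\begin{equation}\label{eq:iterate}
\|g\circ F^n\|_{\Nk\otimes\Nv^{\otimes n}}\le\|T\|^n\|g\|_{\Nk}.
\end{equation}
Thus boundedness of $T$ involves switched orbits, even if the model is only used with constant policies.

\subsection{Stability under switching}
The sets $\X_n=F^n(\W_n)$ are compact, connected and decreasing, and they contain $0$. Put
\[
\textstyle\X_\infty=\bigcap_n\X_n,\qquad R_n=\max_{x\in\X_n}|x|>0,\qquad N(x)=\sup\{n:x\in\X_n\}.
\]
The family is called \emph{stable under switching} if $R_n\to0$, or equivalently $\X_\infty=\{0\}$. This is uniform asymptotic stability of the origin on $\X$ under arbitrary policy sequences. The family is \emph{exponentially stable under switching} if $|F^n(x,\bv)|\le C\lambda^n|x|$ on every $\W_n$, for some $C$ and $\lambda<1$. Let $A_v=\D_xF(0,v)$.

\begin{fact}[Joint spectral radius \cite{rotastrang}]
The limit $\rho=\lim_n\max_{\bv}\|A_{v_n}\cdots A_{v_1}\|^{1/n}$ exists, and in every induced norm $\max_{\bv}\|A_{v_n}\cdots A_{v_1}\|\ge\rho^n$. For each $\lambda>\rho$, some norm on $\R^d$ gives $\max_v\|A_v\|<\lambda$.
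\end{fact}
Here $\rho>0$, because $|\det A_v|$ is bounded away from zero. We need the following form of the linearization principle.

\begin{proposition}\label{prop:rate}
If the family is stable under switching, then $R_n^{1/n}\to\min\{\rho,1\}$, and the stability is exponential if and only if $\rho<1$.
\end{proposition}
\begin{proof}
Take $\lambda>\rho$ and a norm as above. On a small ball $\|x\|\le\delta$ in $\X$, we have $\|F(x,v)\|\le\lambda\|x\|$ and $\|F(x,v)-A_vx\|\le C\|x\|^2$. All orbits are in this ball after a common number of steps, and $|F(x,v)|\lesssim|x|$ on $\X$. Hence $\rho<1$ gives exponential stability with any rate $\lambda\in(\rho,1)$, and in all cases $\limsup R_n^{1/n}\le\min\{\rho,1\}$.

Let $\Lambda=\max\{\lambda,1\}$. For $\|x\|\le\delta\Lambda^{-n}$,
\[
\textstyle\|F^n(x,\bv)-A_{v_n}\cdots A_{v_1}x\|\le C\sum_{k=0}^{n-1}\lambda^{n-1-k}\lambda^{2k}\|x\|^2\le C'n(\lambda\Lambda)^n\|x\|^2 .
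\]
Choose $\bv$ and $x$ with $\|A_{v_n}\cdots A_{v_1}x\|\ge\rho^n\|x\|$ and $\|x\|=cn^{-1}(\rho/(\lambda\Lambda))^n$, where $c=\min\{\delta,1/(2C')\}$. Then $\|F^n(x,\bv)\|\ge\rho^n\|x\|/2$. Therefore $\liminf R_n^{1/n}\ge\rho^2/(\lambda\Lambda)$, which tends to $\min\{\rho,1\}$ as $\lambda\downarrow\rho$. In particular, exponential stability forces $\rho<1$.
\end{proof}

\section{Actuation Density of a Policy Family}\label{sec:density}
In an underactuated system, one policy decision need not affect all directions of the final state. This section counts how many decisions affect the least affected direction.

\subsection{Definition and periodicity}
For $z\in\W_n$, let $J_k^n(z)=\D_{v_k}F^n(z)\in\R^{d\times p}$, and define
\begin{equation}\label{eq:ell}
\ell(z)=\min_{\xi\in\R^d\setminus\{0\}}\#\{k\in[1,n]:\xi^\top J_k^n(z)\ne0\},\qquad\ell_n=\max_{z\in\W_n}\ell(z).
\end{equation}
The family is \emph{generically accessible} if $[J_1^n(z)\ \cdots\ J_n^n(z)]$ has rank $d$ for some $n$ and $z$.

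For $I\subset[1,n]$, let $\rk I$ be the maximum over $z\in\W_n$ of $\dim\sum_{k\in I}\ran J_k^n(z)$. Call $z\in\W_n^\circ$ \emph{generic} if it attains all these $2^n$ maxima. By analyticity and connectedness, generic points form an open dense subset of $\W_n$. The chain rule gives
\[
J_k^{n+1}(z,w)=\D_xF(F^n(z),w)\,J_k^n(z),\qquad J_{k+1}^{n+1}(x,w,\bv)=J_k^n(F(x,w),\bv).
\]
The first identity shows that $\rk I$ does not depend on $n$. The second shows that $\rk(I+1)=\rk I$, because the points $(F(x,w),\bv)$ cover an open set and so include generic ones. Hence $\rk$ extends to a shift-invariant function on the finite subsets of $\Z$, and to all subsets by taking the maximum over finite ones.

Call $I\subset\Z$ \emph{deficient} if $\rk I<d$. A deficient subset of $[1,n]$ has a common annihilator $\xi\ne0$ at every $z$, and at a generic $z$ no other subset has one. Consequently,
\begin{equation}\label{eq:deficient}
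\ell(z)=\ell_n=n-\max\{\#I:\ I\subset[1,n]\text{ deficient}\}\qquad\text{for generic }z.
\end{equation}

\begin{proposition}[Actuation density]\label{prop:density}
The limit $\theta=\lim_n\ell_n/n$ exists, and there is a periodic deficient set $S\subset\Z$ of density $1-\theta$. In particular, $\theta$ is rational. If the family is generically accessible, then $\ell_n\ge\lfloor n/d\rfloor$ and $\theta\ge1/d$. Otherwise $\theta=0$.
\end{proposition}
\begin{proof}
Subsets and shifts of deficient sets are deficient. So the maximum in \eqref{eq:deficient} is subadditive in $n$, and the limit exists. No periodic deficient set has density above $1-\theta$.

Define $\cl I=\{k\in\Z:\rk(I\cup\{k\})=\rk I\}$. Let $I_0\subset I$ be finite with $\rk I_0=\rk I$. Then $\cl I=\cl I_0$ and $\rk\cl I=\rk I$. Indeed, any finitely many indices can be examined, after a shift, at a single generic point. There $k\in\cl I_0$ means that the $k$th subspace lies in the sum of those indexed by $I_0$. It follows that $\cl$ takes only \emph{countably many} values. It commutes with the shift, and it is a Borel map on the compact space $\{0,1\}^\Z$ because $\rk$ is lower semicontinuous. For the same reason, the deficient sets form a closed subset of this space.

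Choose deficient sets $I_n\subset[1,n]$ with $n-\ell_n$ elements. Let $\nu$ be a weak limit point of the measures $\frac1n\sum_{j=1}^n\delta_{I_n-j}$. Then $\nu$ is a shift-invariant probability measure on deficient sets, and $\nu\{I:0\in I\}=1-\theta$. Its image $\nu'$ under $\cl$ is a shift-invariant probability measure on a countable collection of deficient sets, and $\nu'\{I:0\in I\}\ge1-\theta$.

All shifts of an atom of $\nu'$ have the same mass, so every atom is periodic. The number $\nu'\{I:0\in I\}$ is a weighted average of the densities of the atoms. None of these densities exceeds $1-\theta$, so all are equal to $1-\theta$. Any atom can serve as $S$.

Without generic accessibility, all sets are deficient and $\ell_n=0$. Now assume it, and suppose that $\rk[1,j+1]=\rk[1,j]$ for some $j\ge0$. By shift invariance and induction, every $k>j$ belongs to $\cl[1,j]$, which forces $\rk[1,j]=d$. Hence $\rk[1,j]$ increases strictly until it reaches $d$. A deficient set therefore contains no $d$ consecutive integers, and $\ell_n\ge\lfloor n/d\rfloor$.
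\end{proof}
From now on we fix such a set $S$ and its least period $q$. If $\theta=1$, then $S=\emptyset$ and $q=1$.

\subsection{Functions that ignore a periodic set of decisions}
In \eqref{eq:ell}, the covector $\xi$ may depend on the entire orbit. To construct rough functions, we need a covector that depends on the final state only and is a gradient.

\begin{proposition}\label{prop:integral}
Every nonempty open subset of $\X^\circ$ contains a nonempty open set $O$ carrying a real function $\psi\in C^\infty(O)$ with $\D\psi\ne0$ and the following property. For every $n$, and all $z$ in a neighborhood of $\W_n$ with $F^n(z)\in O$,
\begin{equation}\label{eq:integral}
\D_{v_k}(\psi\circ F^n)(z)=0\qquad\text{whenever }k-n\in S .
\end{equation}
\end{proposition}
\begin{proof}
Let $d'=\rk S<d$. If $d'=0$, the blocks $J_k^n$ concerned vanish identically and any coordinate function works. Suppose $d'>0$. By periodicity, there is an $m$ such that $S\cap[1,m]$ and $S\cap[1-m,0]$ both have rank $d'$. Fix the policy sequence $\bw$ of a generic point of $\W_m$. Let $Y_1,Y_2,\dots$ be the columns of the matrices
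\[
\D_xF^m(y,\bw)^{-1}J_k^m(y,\bw),\qquad k\in S\cap[1,m].
\]
They are analytic vector fields in $y\in\X^\circ$. Their span $E(y)$ has dimension $d'$ on an open dense set $\X'$.

\emph{Step 1: $E$ contains the past sensitivities.} Consider the blocks $J_k^{n+m}(z,\bw)$ with $k\in[1,n+m]$ and $k-n\in S$. Their joint rank is at most $d'$ for $z\in\W_n$, and by analyticity also on a connected neighborhood of $\W_n$. Suppose $y=F^n(z)\in\X'$, and multiply these blocks by $\D_xF^m(y,\bw)^{-1}$. Those with $k>n$ then span $E(y)$, which already has dimension $d'$. Those with $k\le n$ become $J_k^n(z)$. Hence
\begin{equation}\label{eq:past}
\ran J_k^n(z)\subset E(F^n(z))\qquad\text{if }F^n(z)\in\X'\text{ and }k-n\in S .
\end{equation}

\emph{Step 2: $E$ is involutive.} The generic points $z\in\W_m$ with $F^m(z)\in\X'$ form a nonempty open set, since $F^m$ is an open map. Near such a point, regard $F^m$ as a function of only those $v_k$ with $k-m\in S$. This function has constant rank $d'$, and by \eqref{eq:past} its derivative has range $E$. Its local image is thus an integral manifold of $E$ through $F^m(z)$.

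Therefore all brackets $[Y_i,Y_j]$ lie in $E$ on a nonempty open subset of $\X'$. The minors of order $d'+1$ of the matrix $(Y_1,Y_2,\dots,[Y_i,Y_j])$ vanish there. Being analytic, they vanish on all of $\X^\circ$. So $E$ is involutive on $\X'$.

By the Frobenius theorem, near each point of $\X'$ there is a function $\psi$ with $\D\psi\neq0$ and $\D\psi|_E=0$. Now \eqref{eq:integral} follows from \eqref{eq:past}.
\end{proof}

\subsection{Values of the density}
\begin{proposition}[Policy classes with a free linear gain]\label{prop:gain}
Let $f$ and $u$ in \eqref{eq:system} be smooth, with $u(0|v)=0$. Suppose that $(A,B)=(\D_xf(0,0),\D_af(0,0))$ is controllable, and that $v\mapsto\Gamma(v)=\D_xu(0|v)$ is, at some point of $\V^\circ$, a submersion into the space of all gain matrices. Then $\ell_n\ge n-d+1$, and hence $\theta=1$.
\end{proposition}
\begin{proof}
Fix $n\ge d$. By pole placement, there is a gain $\Gamma$ for which $M=A+B\Gamma$ has distinct positive eigenvalues. Each entry of $\xi^\top M^jB$ is a combination of $d$ real exponentials in $j$, so it vanishes identically if it has $d$ zeros. By controllability, any $d$ of the matrices $B,MB,\dots,M^{n-1}B$ therefore have joint rank $d$.

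This property, together with $\det M\ne0$, is the nonvanishing of a polynomial in $\Gamma$. It thus also holds for $M=A+B\Gamma(v)=A_v$ at some $v\in\V^\circ$ where $\D\Gamma(v)$ is onto. For $x\ne0$ and $h\in\R^p$,
\[
\lim_{\epsilon\to0}\epsilon^{-1}J_k^n(\epsilon x,v,\dots,v)\,h=M^{n-k}B\,(\D\Gamma(v)h)\,M^{k-1}x .
\]
As $h$ varies, the right-hand side fills $\ran M^{n-k}B$. By lower semicontinuity of the rank, no $d$-element subset of $[1,n]$ is deficient.
\end{proof}

\begin{remark}[Every rational density in $(0,1{]}$ occurs]
Let $\X=[-1,1]^d$ and $\V=[\lambda/2,\lambda]^p$, with $p\le d$ and $0<\lambda<1$. Let the $i$th component of $F$ be $x_{i+1}$ (indices modulo $d$), multiplied by the $i$th policy parameter if $i\le p$ and by $\lambda$ otherwise. At states with nonzero components, $\ran J_k^n$ is spanned by $p$ cyclically consecutive coordinate vectors, which rotate with $n-k$. The minimum in \eqref{eq:ell} is attained at a coordinate covector, and $\theta=p/d$.
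\end{remark}

\section{Least Smoothness of Admissible Kernels}\label{sec:least}
\subsection{The local order increases along orbits}
\begin{theorem}[Gain of derivatives]\label{th:gain}
Under Assumptions \ref{as:system} and \ref{as:kernel}, every admissible kernel satisfies
\begin{equation}\label{eq:gain}
\sigma_\kappa(F^n(z))\ge\sigma_\kappa(x)+r\,\ell(z),\qquad z=(x,\bv)\in\W_n^\circ .
\end{equation}
\end{theorem}
\begin{proof}
Let $n\geq1$, $y=F^n(z)$ and $\ell=\ell(z)$. Take $\sigma=0$ or $0<\sigma<\sigma_\kappa(x)$, and put $L=\ran\D F^n(z)^\top$. Every nonzero $\zeta\in L$ has $\zeta_0\ne0$, because $\D_xF^n$ is invertible, and it has at least $\ell$ further nonzero blocks $\zeta_k$. By compactness of the unit sphere of $L$, there are $c>0$ and an open cone $\mathcal C\supset L\setminus\{0\}$ on which $|\zeta_0|$ and at least $\ell$ of the other $|\zeta_k|$ exceed $c|\zeta|$. With the weight \eqref{eq:weight}, this gives
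\begin{equation}\label{eq:cone}
\jb{\zeta}^{\sigma+r\ell}\lesssim w_\sigma(\zeta),\qquad\zeta\in\mathcal C .
\end{equation}

The map $(x',\bv')\mapsto(F^n(x',\bv'),\bv')$ has a smooth local inverse $Z(y',\bv')$ with $Z(y,\bv)=z$. Differentiating $F^n(Z(y',\bv'))=y'$ and counting dimensions shows that $\ran\D_\bv Z(y,\bv)=\ker\D F^n(z)=L^\perp$. Hence, on a neighborhood of $(y,\bv)$,
\begin{equation}\label{eq:nonstat}
|\D_\bv Z^\top\zeta|\gtrsim|\zeta|,\qquad\zeta\notin\mathcal C .
\end{equation}

Choose a product cutoff $\chi=\chi_0(x')\prod_k\chi_k(v_k')$ that equals $1$ near $z$. Take its support so small that \eqref{eq:nonstat} applies on it and \eqref{eq:closedgraph} applies to $\chi_0$. For $g\in\Nk$, put $G=\chi\cdot(g\circ F^n)$. Multiplication by $\chi$ is a tensor product of bounded maps $\Nk\to H^\sigma(\R^d)$ and $\Nv\to H^r(\R^p)$. Thus \eqref{eq:iterate} yields $w_\sigma\hat G\in L^2$, and \eqref{eq:cone} yields $\jb{\zeta}^{\sigma+r\ell}\hat G\in L^2(\mathcal C)$.

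Outside the cone, change variables:
\[
\hat G(\zeta)=\int g(y')\Big(\int b(y',\bv')\,\ee^{-\ii\zeta^\top Z(y',\bv')}\dd\bv'\Big)\dd y',\qquad b=(\chi\circ Z)\,|\det\D Z|\in C_c^\infty .
\]
By \eqref{eq:nonstat} and repeated integration by parts in $\bv'$, the inner integral decays faster than any power of $|\zeta|$ for $\zeta\notin\mathcal C$, uniformly in $y'$. Since $g$ is bounded, so does $\hat G$.

We conclude that $G\in H^{\sigma+r\ell}(\R^{d+np})$, and therefore $G\circ Z\in H_{\rm loc}^{\sigma+r\ell}$. On a product neighborhood of $(y,\bv)$ that does not depend on $g$, the function $G\circ Z$ equals $g(y')$. Integrating against a test function of $\bv'$ shows that $g\in H_{\rm loc}^{\sigma+r\ell}$ on a fixed neighborhood of $y$. Taking the supremum over $\sigma$ finishes the proof.
\end{proof}

Thus $\exp(-\sigma_\kappa)$ satisfies the decrease condition of a common Lyapunov function along interior orbits. Let $\Gen_n$ be the image under $F^n$ of the generic points of $\W_n$. It is open in $\R^d$ and dense in $\X_n$, and every admissible kernel satisfies
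\begin{equation}\label{eq:lower}
\sigma_\kappa(y)\ge\inf_{\X^\circ}\sigma_\kappa+r\ell_n,\qquad y\in\Gen_n .
\end{equation}

\begin{remark}[Kernels of constant order]\label{rem:constant}
By \eqref{eq:lower}, the kernel of $\rH^s$ is not admissible for any generically accessible family, contrary to \cite[Th.~3.1]{tang}. The proof given there takes a weak limit of uniform approximants, but universality of $\varkappa$ does not bound their RKHS norms. Our proof of Theorem \ref{th:gain} uses neither analyticity nor the equilibrium, and of the policy kernel it uses only $\Nv\subset H^r_{\rm loc}(\V^\circ)$. After adjoining constants to both spaces, it therefore also rules out the model of \cite[Th.~1]{morris} for $x_{t+1}=(x_t+a_t)/2$ with $x_t,a_t\in[-1,1]$. The estimate of the tensor norm in \cite[Lemma~5]{morris} omits the mixed derivatives of total order above $s$.
\end{remark}

\subsection{Admissible kernels that attain the bound}\label{sec:largest}
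Fix $s>d/2$. For $\beta>0$, let $\cH_\beta$ consist of the functions $g\in\rH^s$ for which every term below is defined and
\begin{equation}\label{eq:Hbeta}
\|g\|_\beta^2:=\sum_{n=0}^\infty\beta^{-2n}\|g\circ F^n\|^2_{\rH^s\otimes\Nv^{\otimes n}}<\infty .
\end{equation}
The invariance of this space is formal. What needs proof is that it contains sufficiently rough functions.

\begin{theorem}[Attainability]\label{th:largest}
Under Assumptions \ref{as:system} and \ref{as:kernel}, the following hold.
\begin{enumerate}
\item[(i)] $\cH_\beta$ is the RKHS of an admissible kernel $\kappa_\beta$, with $\|T\|\le\beta$. It contains every admissible RKHS inside $\rH^s$ whose operator has norm less than $\beta$.
\item[(ii)] At every $x\in\X^\circ$ of finite depth,
\begin{equation}\label{eq:upper}
\sigma_{\kappa_\beta}(x)\le s+r\theta\,(N(x)+q-1).
\end{equation}
\item[(iii)] If the family is exponentially stable under switching and $\beta$ is large enough, then $\cH_\beta$ contains all polynomials that vanish at $0$, and $\kappa_\beta(x,x)\asymp|x|^2$.
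\end{enumerate}
\end{theorem}
\begin{proof}
(i) The sequences $(G_n)$ with $G_n=G_0\circ F^n$ form a closed subspace of the weighted direct sum in \eqref{eq:Hbeta}, because point evaluations are continuous. Hence $\cH_\beta$ is a Hilbert space, and its inclusion into $\rH^s$ is a contraction. Its features are the images of the linear--Sobolev features under the adjoint of this inclusion. So $\kappa_\beta$ is continuous and $\kappa_\beta(x,x)\lesssim|x|^2$.

Let $(h_j)$ be an orthonormal basis of $\Nv$. For $g\in\cH_\beta$, write $g\circ F=\sum_jg_j\otimes h_j$, where $g_j(x)=\langle g(F(x,\cdot)),h_j\rangle$. The coefficients of $g\circ F^{n+1}$ with respect to its last variable are then $g_j\circ F^n$. By Parseval's identity,
\[
\sum_j\|g_j\|_\beta^2=\sum_{n\ge0}\beta^{-2n}\|g\circ F^{n+1}\|^2_{\rH^s\otimes\Nv^{\otimes(n+1)}}\le\beta^2\|g\|_\beta^2 .
\]
This proves admissibility. The last claim follows from \eqref{eq:iterate}, since an inclusion between RKHSs is bounded.

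(ii) Let $N=N(x)$ and $0\le\sigma<\sigma_{\kappa_\beta}(x)$. Take a neighborhood of $x$ that is disjoint from $\X_{N+1}$ and on which \eqref{eq:closedgraph} holds. It does not contain $0$. Inside it, choose $O$ and $\psi$ by Proposition \ref{prop:integral}, and set
\[
g_\tau=\chi\,\ee^{\ii\tau\psi},\qquad0\ne\chi\in C_c^\infty(O),\quad\tau\ge1 .
\]
Since $\D\psi\ne0$, integration by parts shows that $\hat g_\tau(\xi)$ decays faster than any power of $\tau$, uniformly on $|\xi|\le c\tau$, for a small $c>0$. The $L^2$ norm of $g_\tau$ is constant. Hence, for large $\tau$,
\begin{equation}\label{eq:oscillate}
\tau^\sigma\lesssim\|g_\tau\|_{H^\sigma}\lesssim\|g_\tau\|_\beta .
\end{equation}

We next bound $\|g_\tau\|_\beta$ from above. For $n>N$, we have $g_\tau\circ F^n=0$ on $\W_n$. Fix $n\le N$, and call the variable $v_k$ \emph{passive} if $k-n\in S$. Each period of $S$ omits $\theta q$ integers, so the number $j$ of non-passive policy variables satisfies
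\[
j\le\theta q\lceil n/q\rceil\le\theta(N+q-1).
\]
Put $\Psi=\psi\circ F^n$. The function $\chi\circ F^n$ vanishes near $\{0\}\times\V^n$. So on $\W_n$ we can write
\[
\textstyle g_\tau\circ F^n=\sum_{i=1}^dx_i\,b_i\,\ee^{\ii\tau\Psi},
\]
where $b_i\in C_c^\infty(\R^{d+np})$ is $x_i|x|^{-2}(\chi\circ F^n)$ times a cutoff that equals $1$ on $\W_n$ and is supported close to $\W_n$. By \eqref{eq:integral}, the derivatives of $\Psi$ in the passive variables vanish near the support of $b_i$.

Let $\Delta''$ be the Laplacian in the passive variables, $\zeta''$ their frequencies, and $l\ge rn/2$ an integer. Then $w_s(\zeta)\le\jb{\zeta}^{s+rj}\jb{\zeta''}^{2l}$, and so
\[
\|b_i\ee^{\ii\tau\Psi}\|_{H^s\otimes(H^r)^{\otimes n}}\lesssim\big\|\ee^{\ii\tau\Psi}(1-\Delta'')^lb_i\big\|_{H^{s+rj}(\R^{d+np})}\lesssim\tau^{s+rj}.
\]
The last bound follows from the Leibniz rule for integer orders and by interpolation for the others. Restrict to $\W_n$ and sum over $i$ and $n\le N$ to get $\|g_\tau\|_\beta\lesssim\tau^{s+r\theta(N+q-1)}$. Comparison with \eqref{eq:oscillate} as $\tau\to\infty$ proves \eqref{eq:upper}.

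(iii) Let $\X^\delta$ and $\V^\delta$ be the open complex $\delta$-neighborhoods of $\X$ and $\V$. We first show that, for one $\delta>0$, all $F^n$ extend holomorphically to $\X^\delta\times(\V^\delta)^n$ with a common bound.

Since $\rho<1$, there is an $m$ with $\|\D_xF^m(0,\bv)\|\le1/4$ on $\V^m$. The identity $F^m(0,\bv)=0$ persists for complex $\bv$. Thus, for small $\epsilon$ and $\delta$, the maps $F^1,\dots,F^m$ are holomorphic and bounded for complex $|x|<\epsilon$ and $v_k\in\V^\delta$, and $|F^m(x,\bv)|\le|x|/2$ there. Choose $n_0$ with $R_{n_0}<\epsilon/2$. Reduce $\delta$ so that $F^n$ is holomorphic and bounded on $\X^\delta\times(\V^\delta)^n$ for $n\le n_0$, with $|F^{n_0}|<\epsilon$. Each later $F^n$ is the composition of $F^{n_0}$, some copies of $F^m$, and one $F^i$ with $i<m$. This proves the claim.

Let $\mathcal A$ be the space of square-integrable holomorphic functions on $\X^\delta$ that vanish at $0$, and $\mathcal B$ the space of all square-integrable holomorphic functions on $\V^\delta$. The restrictions $\mathcal A\to\rH^s$ and $\mathcal B\to\Nv$ are bounded, by the closed graph theorem. If $g$ is a polynomial with $g(0)=0$, the claim shows that $g\circ F^n\in\mathcal A\otimes\mathcal B^{\otimes n}$, with norm at most $C_g\operatorname{vol}(\V^\delta)^{n/2}$. Hence $\|g\circ F^n\|_{\rH^s\otimes\Nv^{\otimes n}}\le C_g'\beta_0^n$, with $\beta_0$ independent of $g$, and $g\in\cH_\beta$ for $\beta>\beta_0$. Finally, the reproducing property applied to the coordinate functions gives $|x|^2\lesssim\kappa_\beta(x,x)$.
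\end{proof}

The set $\Gen=\bigcap_n\big(\Gen_n\cup(\X^\circ\setminus\X_n)\big)$ is a countable intersection of open dense subsets of $\X^\circ$, and it depends only on $F$. We call its points \emph{generic states}. A generic state of finite depth $N$ lies in $\Gen_N$. So \eqref{eq:lower} and \eqref{eq:upper} combine as follows.

\begin{corollary}[Least order at a generic state]\label{cor:depth}
Let $\sigma_{\min}(x)$ be the infimum of $\sigma_\kappa(x)$ over the admissible kernels with $\Nk\subset\rH^s$. At each generic state of finite depth $N$,
\[
s+r\ell_N\le\sigma_{\min}(x)\le s+r\theta(N+q-1).
\]
Both bounds are $r\theta N+o(N)$. Under the hypotheses of Proposition \ref{prop:gain}, $s+r(N-d+1)\le\sigma_{\min}(x)\le s+rN$.
\end{corollary}

\subsection{Stability and the sharp growth rate}
\begin{theorem}[Smoothness and stability]\label{th:main}
Let Assumptions \ref{as:system} and \ref{as:kernel} hold, and let the family be generically accessible. Then the following are equivalent.
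\begin{enumerate}
\item[(a)] The family is stable under switching.
\item[(b)] Some admissible kernel has locally bounded order on $\X^\circ\setminus\{0\}$.
\item[(c)] Some admissible kernel has locally bounded order on a punctured neighborhood of $0$.
\end{enumerate}
Moreover,
\[
\min_{\kappa\text{ admissible}}\ \limsup_{x\to0}\frac{\sigma_\kappa(x)}{\log(1/|x|)}=
\begin{cases}
\dfrac{r\theta}{\log(1/\rho)}&\text{if exponentially stable under switching},\\[2mm]
\infty&\text{otherwise}.
\end{cases}
\]
In the first case, the minimum is attained by a kernel with $\kappa(x,x)\asymp|x|^2$ whose RKHS contains all polynomials that vanish at $0$.
\end{theorem}
\begin{proof}
If $R_n\to0$, then $N$ is locally bounded away from $0$, and \eqref{eq:upper} gives (b). Clearly (b) implies (c).

Suppose that (a) fails. The set $\X_\infty$ is a decreasing intersection of compact connected sets, so it is connected. It contains $0$ and another point, and hence contains points $y\ne0$ arbitrarily close to $0$. Each such $y$ is in the closure of every $\Gen_n$, and $\ell_n\to\infty$ by Proposition \ref{prop:density}. By \eqref{eq:lower}, the order of any admissible kernel is unbounded on every neighborhood of $y$. Thus (c) fails, and the upper limit is infinite for every admissible kernel.

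Now suppose that (a) holds. Choose $y_n\in\Gen_n$ with $R_n/2\le|y_n|\le R_n$, so that $y_n\to0$. For any admissible kernel and large $n$, \eqref{eq:lower} gives
\[
\frac{\sigma_\kappa(y_n)}{\log(1/|y_n|)}\ge\frac{r\,\ell_n/n}{n^{-1}\log(2/R_n)} .
\]
By Propositions \ref{prop:rate} and \ref{prop:density}, the right-hand side tends to $r\theta/\log(1/\rho)$ if the stability is exponential, and to $\infty$ if it is not.

It remains to attain the finite value. For each $\lambda\in(\rho,1)$, we have $|x|\le R_{N(x)}\le C_\lambda\lambda^{N(x)}$, that is, $N(x)\le\log(C_\lambda/|x|)/\log(1/\lambda)$. By \eqref{eq:upper}, the upper limit for $\kappa_\beta$ is at most $r\theta/\log(1/\lambda)$. Let $\lambda\downarrow\rho$, and take $\beta$ as in Theorem \ref{th:largest}(iii).
\end{proof}

Condition (c) concerns the kernel only near the origin, yet it implies stability on all of $\X$. Also, it is not sufficient for (b) that each policy stabilizes the system on its own. If some switching sequence fails to do so, then no admissible kernel satisfies (c).

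\subsection{Example: liquid storage tank}
The tank of \cite{tang} is described on $\X=[-2,2]$ by
\[
F(x,v)=x+0.2-h(\tanh(10^vx)),\qquad h(a)=(18+7\cdot20^{-a})^{-1/2},
\]
and the kernels used there have $s=r=2$. We restrict the gain $10^v$ to $[0.1,7]$, because $\D_xF$ changes sign at the largest gain, $10$, allowed in \cite{tang}. With $w=7\cdot20^{-a}$,
\[
0<h'(a)=\frac{\log20}{2}\,\frac{w}{(18+w)^{3/2}}\le\frac{\log20}{2}\,\frac{36}{54^{3/2}}<\frac17 .
\]
Hence $0<\D_xF<1$ on $\X\times\V$. Assumption \ref{as:system} holds, and the family is exponentially stable under switching, with
\[
\rho=1-0.1\,h'(0)=1-\frac{7\log20}{2500}\approx0.99161 .
\]
Proposition \ref{prop:gain} applies with $d=1$. By Corollary \ref{cor:depth}, the least order at a generic state $x\ne0$ is exactly $2+2N(x)$. The constant in \eqref{eq:law} is about $237$. Thus the order has to grow by about $547$ for each tenfold decrease of $|x|$. The rate is set by the \emph{slowest} policy in the class.

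\section{A System-Independent Kernel and Its Learning}\label{sec:learning}
The kernel $\kappa_\beta$ depends on $F$, which is unknown in a learning problem. We now show that logarithmic growth, with a larger constant, can be achieved from a decay rate alone.

\subsection{Construction}
Let $\X$ be the closed unit ball. Fix $\lambda\in(0,1)$ and integers $s>d/2+1$ and $m\ge r+1$. Let $\Ball_k$ be the open ball about $0$ of radius $\lambda^{\max\{k-s,0\}/m}$, and let $M_k=\exp(k^{3/2})$. Define $\cH_\star$ as the space of $g\in H^s(\X)$ with $g(0)=0$, $g|_{\Ball_k}\in H^k(\Ball_k)$ for all $k$, and
\[
\|g\|_\star^2:=\sum_{k=0}^\infty M_k^{-2}\int_{\Ball_k}|\D^kg|^2\dd x<\infty .
\]
This Hilbert space embeds in $H^s(\X)\subset C^1(\X)$ and contains the polynomials that vanish at $0$. Its kernel $\kappa_\star$ is therefore continuous, with $\kappa_\star(x,x)\asymp|x|^2$. For $k\ge s$, the space contains every $H^k$ function that vanishes on $\Ball_{k+1}$. Hence
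\[
\sigma_{\kappa_\star}(x)\le s+m\,\frac{\log(1/|x|)}{\log(1/\lambda)} .
\]

\begin{theorem}[One kernel for a class of families]\label{th:star}
Let Assumptions \ref{as:system} and \ref{as:kernel} hold on the unit ball, and let $|F(x,v)|\le\lambda|x|$. Then $\kappa_\star$ is admissible and $T$ is compact.
\end{theorem}
\begin{proof}
We have $F(\Ball_k\times\V)\subset\Ball_{k+m}$. By compactness, the maps $F(\cdot,v)$ have uniformly bounded multiplicity on $\X$, and their Jacobian determinants are bounded away from zero. So, uniformly in $k$,
\begin{equation}\label{eq:cov}
\|h\circ F\|_{L^2(\Ball_k\times\V)}\lesssim\|h\|_{L^2(\Ball_{k+m})}.
\end{equation}
For $0\le j\le m-1$, consider the operator
\[
Q_{kj}:\cH_\star\to L^2(\Ball_k\times\V),\qquad Q_{kj}g=M_k^{-1}\D_x^k\D_v^j(g\circ F).
\]
By the chain rule and \eqref{eq:cov}, it factors through the compact embedding $H^{k+m}(\Ball_{k+m})\to H^{k+j}(\Ball_{k+m})$. So it is compact.

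Fix $\mu\in(\lambda,1)$. The matrix $\D F(0,v)=[A_v\ \ 0]$ has operator norm at most $\lambda$. By continuity and Cauchy's estimates, there is a constant $C$ such that, for all large $k$,
\[
\|\D^iF\|\le\mu\,i!\,C^{i-1}\quad\text{on }\Ball_k\times\V,\qquad i\ge1 .
\]
Here $\D^iF$ is regarded as an operator from the Euclidean space $(\R^{d+p})^{\otimes i}$ to $\R^d$.

Put $n=k+j$. Fa\`a di Bruno's formula for $\D^n(g\circ F)$ is a sum over the partitions of $\{1,\dots,n\}$. Summing the product of the factorials of the block sizes over the partitions with $l$ blocks gives $\binom{n-1}{l-1}n!/l!\le n^{2(n-l)}$. Therefore
\[
\textstyle|\D^n(g\circ F)|\le\sum_{l=1}^n\mu^l(Cn^2)^{n-l}\,|\D^lg|\circ F .
\]
For $l\le n$, we have $\Ball_{k+m}\subset\Ball_l$ and $M_l\le M_n\ee^{-(n-l)\sqrt n}$. Also $M_n\le M_k\ee^{2m\sqrt n}$. With \eqref{eq:cov}, these give
\[
\textstyle\|Q_{kj}\|\lesssim\ee^{2m\sqrt n}\sum_{l=1}^n\mu^l\big(Cn^2\ee^{-\sqrt n}\big)^{n-l}\le n\,\ee^{2m\sqrt n}\mu^n
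\]
for large $k$. The bounds are summable, so $g\mapsto(Q_{kj}g)_{k,j}$ is compact.

Finally, $g\circ F\in H^{s+m}(\X\times\V)\subset H^s(\X)\otimes H^{m-1}(\V)$. Expand it in an orthonormal basis of $H^{m-1}(\V)$. The coefficient functions vanish at $x=0$, and by Parseval's identity the sum of their squared $\cH_\star$ norms is comparable to $\sum_{k,j}\|Q_{kj}g\|^2$. Thus $g\mapsto g\circ F$ is compact from $\cH_\star$ to $\cH_\star\otimes H^{m-1}(\V)$, which embeds in $\cH_\star\otimes\Nv$.
\end{proof}

\subsection{Kernel EDMD and multi-step prediction}
Given noiseless snapshots $(x_i,v_i,F(x_i,v_i))$, kernel EDMD \cite{tang} returns the operator $\hat T$ that agrees with $T$ on the span of the features $\phi_{x_i}\otimes\varphi_{v_i}$ and vanishes on its orthogonal complement. That is, $\hat T=TP$, where $P$ is the orthogonal projection onto this span. Let $\eta$ be the fill distance of the sample in $\X\times\V$. For an initial state $x$ and a policy sequence $\bw$, the predictions are $\hat\phi^0=\phi_x$ and $\hat\phi^t=\hat T(\hat\phi^{t-1}\otimes\varphi_{w_t})$.

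\begin{corollary}[Convergence uniformly in the horizon]\label{cor:learning}
For each family as in Theorem \ref{th:star}, with the kernel $\kappa_\star$, we have $\epsilon:=\|\hat T-T\|\to0$ as $\eta\to0$. There is a constant $C$, independent of the sample, such that
\[
\|\hat\phi^t-\phi_{F^t(x,\bw)}\|_\star\le C\epsilon\,t\,(\lambda+C\epsilon)^{t-1}|x|,\qquad t\ge1,\quad(x,\bw)\in\W_t .
\]
\end{corollary}
\begin{proof}
The features are uniformly continuous and span a dense subspace, so $P\to\mathrm{id}$ strongly as $\eta\to0$. Since $T^*$ is compact, $\epsilon=\|(\mathrm{id}-P)T^*\|\to0$.

A bounded sequence in $\cH_\star$ that tends to zero uniformly on $\X$ tends to zero weakly, so its image under $T^*$ tends to zero in norm. Arguing by contradiction, for every $\delta>0$ there is a $C_\delta$ with $\|T^*g\|\le\delta\|g\|_\star+C_\delta\|g\|_\infty$. Put $K_vg=g(F(\cdot,v))$ and $c=\max_v\|\varphi_v\|$. Since $\|K_vg\|_\star\le c\|T^*g\|$, we obtain an inequality of Lasota--Yorke type:
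\[
\|K_vg\|_\star\le\tfrac\lambda2\|g\|_\star+C_1\|g\|_\infty .
\]
Moreover, $\|K_{w_1}\cdots K_{w_t}g\|_\infty\lesssim\lambda^t\|g\|_\star$, because $|g(y)|\lesssim|y|\,\|g\|_\star$. Hence $\alpha_t=\sup_\bw\|K_{w_1}\cdots K_{w_t}\|$ satisfies $\alpha_t\le\frac\lambda2\alpha_{t-1}+C_2\lambda^{t-1}$, which gives $\alpha_t\le C_0\lambda^t$.

Now $T(\cdot\otimes\varphi_v)=K_v^*$, so $\hat T(\cdot\otimes\varphi_v)=K_v^*+E_v$ with $\|E_v\|\le c\epsilon$. Expand the product of $t$ such operators. A term with $j$ factors $E_v$ has norm at most $C_0^{j+1}\lambda^{t-j}(c\epsilon)^j$. The prediction error is therefore at most $C_0[(\lambda+C_0c\epsilon)^t-\lambda^t]\,\|\phi_x\|_\star$, and $\|\phi_x\|_\star\lesssim|x|$.
\end{proof}
The coordinate functions belong to $\cH_\star$, so a bound of the same form holds for the predicted state. This recovers, on an admissible space, errors proportional to $|x|$ of the kind sought in \cite{tang}. It does not require $\|\hat T\|<1$.

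\section{Conclusion}\label{sec:conclusion}
For analytic, nondegenerate and generically accessible policy families with a common equilibrium and a Sobolev policy kernel, a bounded Koopman--Nemytskii operator costs asymptotically $r\theta$ derivatives for each step in the past of a generic state. This cost is locally bounded away from the equilibrium exactly when the family is stable under switching. Under exponential stability it grows logarithmically, with the sharp constant $r\theta/\log(1/\rho)$.

The lower bounds concern exact bounded models. They do not prevent a Sobolev kernel from giving useful finite-horizon predictions. Two questions are left open. First, we do not know whether $\theta n-\ell_n$ is always bounded, as it is in Proposition \ref{prop:gain}; this would improve the $o(N)$ in Corollary \ref{cor:depth} to $O(1)$ for every family. Second, $\kappa_\star$ is specified through its norm, and a closed-form kernel with the same properties and an explicit learning rate remains to be found.

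\end{document}
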